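# Optimal one-shot convex learning with a sparse Fourier sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot distributed learning, each of $m$ machines sends a single message to a server, which must then minimize the expected loss. Messages are limited to $B$ bits, or must be $\varepsilon$-locally private, or both. For general convex Lipschitz losses, the dependence of the optimal error on these budgets has been unknown. We determine it, up to logarithmic factors, in every fixed dimension $d\ge2$. With one loss per machine and $b=\min\{B,\varepsilon/\ln2\}\ge1$, the minimax excess risk is
$$m^{-1/2}+(mb)^{-2/d}+(m2^b)^{-1/(d-1)}.$$
With $n$ losses per machine and $b$ at least logarithmic in $mn$, it is $n^{-1/2}\{m^{-1/2}+(mb)^{-2/d}\}$. The upper bounds rest on a new representation theorem: every convex Lipschitz function is, to accuracy $\alpha$, a combination of about $\alpha^{-d/2}$ elements of one fixed dictionary of windowed sinusoids.

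## 1. Introduction

Training data are often held by many devices that can reveal little about them, because bandwidth is scarce or the data are sensitive. Repeated exchanges with these devices are slow. This has led to the study of *one-shot*, or non-interactive, protocols, in which every device speaks once.

The basic task in this model is to minimize the expectation of a convex Lipschitz loss. Without constraints, $m$ samples give excess risk of order $m^{-1/2}$. Under local privacy, Smith et al. (2017) obtained $\tilde O((\varepsilon^2m)^{-1/(d+1)})$. Under a bit constraint, Sharifnassab et al. (2021, 2024) found the optimal rates for smooth strongly convex problems and for non-convex problems. These results leave open how much a larger budget helps for general convex losses.

The difficulty comes from kinks. A smooth loss can be cut along a fixed grid into nearly affine pieces, and each machine can report a few random pieces. A non-smooth convex loss is nearly affine on thin regions whose positions and orientations differ between machines. Resolving all of them to accuracy $\alpha$ with a common grid takes $\alpha^{-d}$ cells, which gives up the benefit of convexity.

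We show that a common description does exist in the joint space of positions and frequencies. Sampling and hashing the few nonzero coefficients then gives a nearly optimal protocol for every budget $b\ge1$.

Section 2 discusses earlier work. Section 3 presents the representation and the protocol, Section 4 gives the minimax rates, and Section 5 concludes. All proofs are in Appendix A. Our contributions are the following.

- We prove that convex Lipschitz functions are sparse in a fixed dictionary of windowed sinusoids.
- We determine the trade-off between accuracy, number of machines and budget. The required number of machines first falls exponentially in $b$, and afterwards only in inverse proportion to $b$.
- For budgets of at least logarithmic size, we determine the rate for any number of samples per machine.

## 2. Related works

**One-shot learning with few bits.** Zhang et al. (2013) analyzed the averaging of local minimizers. For smooth losses with a strongly convex mean, Sharifnassab et al. (2021) showed that the optimal parameter error is $n^{-1/2}\{m^{-1/2}+(mB)^{-1/d}\}$, up to logarithms, when $B$ is at least logarithmic. Sharifnassab et al. (2024) obtained the same expression for the excess risk of non-convex Lipschitz losses. To our knowledge, this was also the best available bound for general convex losses. Theorem 4.2 doubles its exponent $1/d$ and shows that the new exponent is optimal. Like their protocols, ours samples a random scale of a multiresolution expansion.

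**Non-interactive local privacy.** With interaction, private stochastic gradient descent attains the parametric rate (Duchi et al., 2013). Without it, Wang et al. (2020) improved on Smith et al. (2017) for highly smooth and generalized linear losses. Dagan and Feldman (2020) used moment matching to prove exponential lower bounds in high dimension. Edmonds et al. (2020) characterized the estimation of linear queries for small $\varepsilon$. Chua et al. (2026) treated all privacy regimes when only the labels are private.

For distribution and mean estimation, both the $2^B$ and the $B$ type of dependence are known (Han et al., 2018; Acharya et al., 2020). So is the principle that the tighter of the two constraints sets the rate (Chen et al., 2020). Here both types of dependence occur in a single problem.

**Approximation of convex functions.** The metric entropy of convex Lipschitz functions is of order $\alpha^{-d/2}$ (Bronshtein, 1976). This lets one machine describe its loss with $\alpha^{-d/2}$ bits, but it does not let machines with different losses share that cost.

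Our ellipsoidal cover is related to the Macbeath-region covers of Arya et al. (2017). We construct it from a log-Laplace transform, using the volume argument of Klartag (2006) and the regularity that underlies the entropic barrier of Bubeck and Eldan (2015). The dictionary has the wave-packet scaling of Córdoba and Fefferman (1978), and sampling from a Fourier expansion goes back to Barron (1993).

## 3. One-shot learning by use of a sparse Fourier sketch

### 3.1 Notations and preliminaries

**Notations.** Fix $d\ge2$, and let $W$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal F$ be the set of convex 1-Lipschitz functions on $W$. Additive constants play no role, so we normalize $f(0)=0$. We extend $f$ to $\mathbb R^d$ by $\min_{x\in W}\{f(x)+|\cdot-x|\}$, which is convex and 1-Lipschitz.

The positive constants $c$ and $C$ depend only on $d$ and may change from line to line. We write $x\lesssim y$ for $x\le CL^Cy$. Here $L=\log(3/\alpha)$ in statements about an accuracy $\alpha$, and $L=\log(3mn)$ in statements about minimax rates. Fourier transforms are $\hat g(\xi)=\int g(x)e^{-\mathrm i\xi\cdot x}dx$.

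**Protocols.** Each of $m$ machines holds $n$ independent samples from a distribution $P$ on $\mathcal F$. The risk is $F=\mathbb E_{f\sim P}f$. Given a public random seed, machine $i$ with local data $x$ draws a message from a distribution $Q_i(\cdot\mid x)$ on a countable set. The server maps the seed and the messages to $\hat w\in W$.

For every seed, we require that each message take at most $2^B$ values and that
$$Q_i(y\mid x)\le e^\varepsilon Q_i(y\mid x')\qquad\text{for all }x,x',y.$$
Here $B\ge1$ and $\varepsilon\ge\ln2$, and one of the two may be infinite. Put
$$b=\min\{B,\varepsilon/\ln2\}.$$
The minimax error $R(m,n)$ is the infimum of the numbers $\alpha$ for which some such protocol achieves, for every $P$,
$$\mathbb P\{F(\hat w)-\min_WF\le\alpha\}\ge2/3.$$

### 3.2 A sparse representation of convex functions

A *block* consists of a finite family $(\psi_u)_{u\in U}$ of functions from $W$ to $[-1,1]$, a weight $\tau>0$ and an integer $s\ge1$. In our construction each $\psi_u$ is a sinusoid restricted to a cube.

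**Theorem 3.1.** *For every $\alpha\in(0,1/2]$ there are $T\lesssim1$ blocks $(U_t,\tau_t,s_t)$ with the following property. For every $f\in\mathcal F$ there are sets $S_t\subset U_t$ with $|S_t|\le s_t\lesssim\alpha^{-d/2}$ such that, for all $w\in W$ and all $t$,*
$$\Big|f(w)-\sum_{t=1}^T\tau_t\sum_{u\in S_t}\psi_u(w)\Big|\lesssim\alpha,\tag{1}$$
$$s_t\tau_t^2\sum_{u\in S_t}\psi_u(w)^2\lesssim1+\alpha^{2-d/2},\tag{2}$$
$$s_t\tau_t^2\sum_{u\in U_t}\psi_u(w)^2\lesssim1+\alpha^{3-d}.\tag{3}$$

Only the sets $S_t$ depend on $f$. Inequality (2) controls the variance caused by reporting one random element of $S_t$. Inequality (3) controls the further variance caused by reporting only a hash of that element.

### 3.3 The sketch

The following encoder uses $k\ge1$ bits. Let $K=2^{k-1}$. It combines subsampling with the signed hashing of Charikar et al. (2002) and the local hashing of Wang et al. (2017).

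1. **Public randomness.** Draw a block $t$ uniformly and put $p=1/(2s_t)$. Independently for each $u\in U_t$, declare $u$ *active* with probability $p$, and draw a uniform label $\ell_u\in[K]$ and a uniform sign $\sigma_u$.
2. **Machine.** If exactly one element $u$ of $S_t$ is active, *select* it with probability $\frac18(1-p)^{1-|S_t|}$ and send $(\ell_u,\sigma_u)$. If nothing is selected, send a uniform element of $[K]\times\{\pm1\}$.
3. **Server.** On receiving $(\ell,\sigma)$, estimate $f(w)$ by
$$\frac{8T\tau_t}{p}\;\sigma\sum_{u\text{ active},\ \ell_u=\ell}\sigma_u\psi_u(w).\tag{4}$$

For a budget $b$, take $k=\min\{\lfloor b\rfloor,\lceil d\log_2(1/\alpha)\rceil\}$ and run $\lfloor b/k\rfloor$ independent copies. Let $Y(w)$ be the average of their estimates.

**Proposition 3.2.** *The sketch uses at most $b$ bits and is $(b\ln2)$-private. For every $f\in\mathcal F$ and $w\in W$,*
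$$|\mathbb EY(w)-f(w)|\lesssim\alpha,\qquad \mathbb EY(w)^2\lesssim1+\frac{\alpha^{2-d/2}}b+\frac{\alpha^{3-d}}{2^b}.$$

The server combines the machines' estimates by the median of means and minimizes the result over a net of $W$.

## 4. Theoretical studies of the minimax error

### 4.1 One loss per machine

The case $n=1$ allows arbitrary heterogeneity between machines, since a machine's loss may itself be an average over a local dataset.

**Theorem 4.1.** *For all $m\ge1$ and $b\ge1$, we have $c\rho\le R(m,1)\lesssim\rho$, where*
$$\rho=m^{-1/2}+(mb)^{-2/d}+(m2^b)^{-1/(d-1)}.$$

Up to logarithmic factors, the number of machines needed for error $\alpha$ is therefore
$$\frac1{\alpha^2}+\frac1{b\,\alpha^{d/2}}+\frac1{2^b\alpha^{d-1}}.$$
For $d\ge4$, each additional bit halves this quantity until $b$ reaches about $(d/2-1)\log_2(1/\alpha)$. Beyond that point only the first two terms matter. Our lower bounds for those two terms use smooth losses, so non-smoothness then costs at most logarithmic factors.

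The theorem also gives the budget needed to match centralized learning up to logarithms. It is one bit for $d\le3$, about $\log_2(1/\alpha)$ bits for $d=4$, and about $\alpha^{2-d/2}$ bits for $d\ge5$.

### 4.2 Extension to several losses per machine

A machine with $n$ samples can locate a near-optimal region on its own. It can then spend its budget on that region alone.

**Theorem 4.2.** *There is a constant $C_0=C_0(d)$ such that, for all $m,n\ge1$ and $b\ge C_0\log(3mn)$,*
$$c\,\frac{m^{-1/2}+(mb)^{-2/d}}{\sqrt n}\le R(m,n)\lesssim\frac{m^{-1/2}+(mb)^{-2/d}}{\sqrt n}.$$
*The lower bound holds for every $b\ge1$.*

No smoothness or strong convexity is assumed, and the minimizer may lie on the boundary of $W$.

## 5. Conclusion

We determined how the error of one-shot convex learning depends on a communication or privacy budget, using a sparse representation shared by all convex Lipschitz functions.

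The results concern fixed dimension. The constants and the powers of the logarithms depend on $d$, and the server searches a net of size exponential in $d$. We have not determined the exact logarithmic factors, or the rate when $n$ is large and $b$ is smaller than logarithmic.

## Appendix A. Theoretical proofs

### A.1 Proof of Theorem 3.1

Fix $f\in\mathcal F$. Let $D_0$ and $D$ be the centered balls of radii $1+2\sqrt d$ and $2+2\sqrt d$. Put $f^*(p)=\max_{x\in D}\{p\cdot x-f(x)\}$. For $0<h\le1$, define
$$u_h(x)=\log\Big(\frac1{\operatorname{vol}(2W)}\int_{2W}e^{(p\cdot x-f^*(p))/h}\,dp\Big),\qquad f_h=hu_h.$$

**Lemma A.1.** *The function $f_h$ is smooth, convex and 2-Lipschitz. Moreover, $\nabla^2u_h\preceq4h^{-2}I$, and $|f_h-f|\le Ch\log(2/h)$ on $D$.*

*There is a constant $c_0\in(0,1]$ such that, whenever $A$ is positive definite and $A\nabla^2u_h(x)A\preceq I$, the function*
$$z\mapsto u_h(x+Az)-u_h(x)-\nabla u_h(x)\cdot Az$$
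*extends holomorphically to $\{z\in\mathbb C^d:|z|<c_0\}$, with modulus at most 1.*

*Proof.* Let $p$ have the log-concave density on $2W$ proportional to $e^{(p\cdot x-f^*(p))/h}$. Then $\nabla u_h=\mathbb Ep/h$ and $\nabla^2u_h=\operatorname{Cov}(p)/h^2$. This gives convexity and the two derivative bounds.

For $x\in D$, the function $p\mapsto p\cdot x-f^*(p)$ is $C$-Lipschitz and at most $f(x)$. It equals $f(x)$ at any subgradient $p_0\in W$ of $f$ at $x$. Integrating only over $|p-p_0|\le h$ for the lower bound, we get
$$f(x)-Ch-dh\log(2/h)\le f_h(x)\le f(x).$$

The function in the last assertion equals $\log\mathbb Ee^{z\cdot X}$, where $X=A(p-\mathbb Ep)/h$ is centered and log-concave with covariance at most $I$. A real log-concave variable with second moment at most 1 exceeds $t$ in absolute value with probability at most $e^{1-t}$ (Lovász and Vempala, 2007). Apply this along the real and imaginary parts of $z$. For small $c_0$ and $|z|<c_0$, it gives $\mathbb Ee^{|z\cdot X|}\le3/2$. Hence $|\mathbb Ee^{z\cdot X}-1|\le1/2$, and the principal logarithm is the required extension. ∎

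Choose $J$ with $\alpha/2<2^{-J}\le\alpha$. Fix a level $h=2^{-j}$ with $0\le j\le J$, and adopt the convention $u_2=f_2=0$. Define
$$g=f_h-f_{2h},\qquad\delta=\sqrt h,\qquad\Phi=u_h+u_{2h}+\frac{|x|^2}{2h},\qquad A_x=(\nabla^2\Phi(x))^{-1/2}.$$
By Lemma A.1,
$$|g|\le ChL\ \text{ on }D,\qquad (h/3)I\preceq A_x\preceq\delta I.\tag{A.1}$$
Write $E_x(s)=x+sA_xW$. For points $x_i$, we abbreviate $A_{x_i}$ and $E_{x_i}$ to $A_i$ and $E_i$.

**Lemma A.2.** *There are a constant $r\in(0,c_0/100)$ and points $x_i\in D_0$ with the following properties.*

1. *The ellipsoids $E_i(5r)$ cover $D_0$.*
2. *Each $E_i(10r)$ meets at most $C$ of the ellipsoids $E_l(10r)$, and $\|A_l^{-1}A_i\|\le4$ for each of these.*
3. *We have $\sum_i1/\det A_i\le Ch^{-d}$. In particular, there are at most $Ch^{-d/2}$ points.*

*Proof.* The function $z\mapsto\Phi(x+A_xz)$ has Hessian $I$ at zero. By Lemma A.1 and Cauchy's estimates, its third derivatives are bounded by $C$ on $|z|\le c_0/2$. So for a small constant $r$,
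$$\tfrac14\nabla^2\Phi(x)\preceq\nabla^2\Phi(y)\preceq4\nabla^2\Phi(x)\qquad\text{for }y\in E_x(10r).\tag{A.2}$$
If $E_x(10r)$ and $E_y(10r)$ meet, comparison at a common point shows that the norms $|A_x^{-1}\cdot|$ and $|A_y^{-1}\cdot|$ agree within a factor 4.

Take a maximal family of points of $D_0$ whose ellipsoids $E_i(r)$ are disjoint. It is finite by (A.1). For $x\in D_0$, the ellipsoid $E_x(r)$ meets some $E_i(r)$, so $x\in E_i(5r)$. This proves the first property.

If $E_l(10r)$ meets $E_i(10r)$, then $E_l(r)\subset E_i(54r)$ and $\operatorname{vol}E_l(r)\ge4^{-d}\operatorname{vol}E_i(r)$. Disjointness gives the second property.

By (A.2), $\det\nabla^2\Phi\ge c(\det A_i)^{-2}$ on $E_i(r)\subset D$. The map $\nabla\Phi$ is injective and has norm at most $C/h$ on $D$. Therefore
$$\sum_i\frac1{\det A_i}\le C\int_D\det\nabla^2\Phi=C\operatorname{vol}(\nabla\Phi(D))\le Ch^{-d}.$$
The bound on the number of points follows from $\det A_i\le h^{d/2}$. ∎

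Call a smooth function $G$ *Gevrey of size $a$* if $|\partial^\gamma G|\le aC^{|\gamma|+1}(|\gamma|!)^2$ for all multi-indices $\gamma$. We use the following standard facts (see Hörmander, 1983, Sections 1.3–1.4, for the cutoffs).

- Compactly supported Gevrey cutoffs exist.
- The property is preserved by affine substitutions with bounded linear part, and by products of boundedly many factors, whose sizes multiply.
- If $G$ is also supported in $W$, then $|\hat G(\xi)|\le Cae^{-c\sqrt{|\xi|}}$. This follows by integrating by parts about $c\sqrt{|\xi|}$ times.

Fix a nonnegative Gevrey function $\chi$, supported in $(-1,1)^d$, whose integer translates sum to one. Consider the cubes $Q=\delta(a+[-1,1)^d)$, $a\in\mathbb Z^d$, that meet $W$, and put $\chi_Q(x)=\chi(x/\delta-a)$. There are at most $Ch^{-d/2}$ such cubes. They lie in $D_0$, and each point belongs to at most $2^d$ of them. Expanding each $g\chi_Q$ in a Fourier series gives, on $W$,
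$$g(w)=\sum_Q\sum_{\nu\in\mathbb Z^d}c_{Q,\nu}\,1_Q(w)e^{\mathrm i\pi\nu\cdot w/\delta},\qquad c_{Q,\nu}=(2\delta)^{-d}\,\widehat{g\chi_Q}(\pi\nu/\delta).$$

**Lemma A.3.** *There is a set $S$ of pairs $(Q,\nu)$ with $\sum_{(Q,\nu)\notin S}|c_{Q,\nu}|\le\alpha$. Every pair in $S$ has $|\nu|\lesssim h^{-1/2}$, and*
$$|S|\lesssim h^{-d/2},\qquad\max_Q\sum_\nu|c_{Q,\nu}|^2\lesssim h^2,\qquad\sum_{(Q,\nu)\in S}(1+|\nu|)^d|c_{Q,\nu}|^2\lesssim h^{3-d}.\tag{A.3}$$

*Proof.* Take a Gevrey cutoff $\beta$ with values in $[0,1]$, equal to one on $5rW$ and supported in the interior of $10rW$. Put
$$\beta_i(x)=\beta(A_i^{-1}(x-x_i)),\qquad\varphi_i=\beta_i\prod_{l<i}(1-\beta_l).$$
Then $\sum_i\varphi_i=1$ on $D_0$.

Use the coordinates $x=x_i+A_iz$. In these coordinates $\varphi_i$ is Gevrey of size 1 by Lemma A.2, and so is $\chi_Q$, because $\|A_i\|\le\delta$. By Lemma A.1, on $|z|<c_0$ the function $g$ is an affine function plus a holomorphic function of modulus at most $3h$. By (A.1), the affine part is $O(hL)$ on the real ball, and hence on the complex ball. Cauchy's estimates now show that $g\chi_Q\varphi_i$ is Gevrey of size $hL$ in $z$. It follows that
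$$|\widehat{g\chi_Q\varphi_i}(\xi)|\le ChL\,\det A_i\;e^{-c\sqrt{|A_i\xi|}}.\tag{A.4}$$

Let $\Lambda=C_1L^2$. Put $(Q,\nu)$ in $S$ if $|A_i\nu|\le\Lambda\delta$ for some $i$ such that $E_i(10r)$ meets $Q$. By (A.1), such pairs have $|\nu|\le3\Lambda h^{-1/2}$.

For $s\ge1$, the ellipsoid $\{\nu:|A_i\nu|\le s\delta\}$ has all semi-axes at least 1. It therefore contains at most $Cs^d\delta^d/\det A_i$ lattice points. Each $E_i(10r)$ meets at most $C$ cubes, so Lemma A.2 gives
$$|S|\le C\Lambda^d\delta^d\sum_i\frac1{\det A_i}\lesssim h^{-d/2}.$$
Summing (A.4) over dyadic shells with the same lattice count, we obtain
$$\sum_{(Q,\nu)\notin S}|c_{Q,\nu}|\le Ch^{-d/2}\cdot hL\,e^{-c\sqrt\Lambda}\le\alpha$$
when $C_1$ is large enough.

The second bound in (A.3) follows from Parseval's identity and (A.1). For the third, convexity and the divergence theorem give
$$\int_{D_0}|\Delta g|\le\int_{D_0}(\Delta f_h+\Delta f_{2h})\le C.$$
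Since $|\nabla g|\le4$, integration by parts yields
$$\int_{D_0}|\nabla g|^2=\int_{\partial D_0}g\,\partial_{\mathbf n}g-\int_{D_0}g\,\Delta g\le ChL.$$
As $|\nabla\chi_Q|\le C/\delta$, we get $\sum_Q\|\nabla(g\chi_Q)\|_2^2\lesssim h$. Parseval's identity, together with the second bound in (A.3) summed over the cubes, gives
$$\sum_{Q,\nu}(1+|\nu|)^2|c_{Q,\nu}|^2\lesssim h^{2-d/2}.$$
On $S$ we have $(1+|\nu|)^{d-2}\lesssim h^{1-d/2}$, which proves the third bound. ∎

**Proof of Theorem 3.1.** The functions $g$ at levels $0,\dots,J$ sum to $f_{2^{-J}}$, which is within $C\alpha L$ of $f$. At each level keep only the pairs in $S$, and take real parts. This gives a nonnegative combination of functions of the four types
$$\pm1_Q(w)\cos(\pi\nu\cdot w/\delta),\qquad\pm1_Q(w)\sin(\pi\nu\cdot w/\delta),$$
with coefficients at most $|c_{Q,\nu}|\le CL$. Expand the coefficients in binary and discard the digits of value below $\alpha^d$. The additional error is $\lesssim\alpha^{d/2}\le\alpha$.

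A block is specified by a level $h$, a shell $2^l\le1+|\nu|<2^{l+1}$ within the frequency range of Lemma A.3, one of the four types, and a digit value $\tau$. There are $O(L^3)$ blocks. Let $U_t$ contain all pairs $(Q,\nu)$ of that level and shell. Let $S_t$ contain the retained pairs whose coefficient of that type has a one in the digit $\tau$. Then (1) holds.

For $u\in S_t$ we have $\tau\le|c_u|$. Hence (A.3) gives
$$|S_t|\lesssim\min\{h^{-d/2},\ h^{3-d}\tau^{-2}2^{-ld}\}.$$
Let $s_t$ be the integer part of this upper bound, including its implicit factor. It does not depend on $f$. Delete the blocks with $s_t=0$.

Each $w$ lies in at most $2^d$ cubes, so
$$\tau^2\sum_{u\in S_t}\psi_u(w)^2\lesssim h^2,\qquad\sum_{u\in U_t}\psi_u(w)^2\le C2^{ld}.$$
The left sides of (2) and (3) are thus $\lesssim h^{2-d/2}$ and $\lesssim h^{3-d}$. Since $\alpha/2<h\le1$, both inequalities follow. ∎

There are finitely many possible tuples $(S_t)$. Taking the first one that satisfies the theorem makes the choice measurable in $f$.

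### A.2 Proof of Proposition 3.2

Since $(1-p)^{|S_t|-1}\ge1/2$, the selection probability in step 2 is at most $1/4$. Given the seed, every message of one copy has probability between $\frac342^{-k}$ and $\frac14+\frac342^{-k}$. The ratio is $1+2^k/3\le2^k$. Multiplying over the copies proves the privacy claim, and the copies use at most $b$ bits in total.

Condition on the block $t$. Each $u\in S_t$ is selected with probability exactly $p/8$, and selection is independent of the labels and signs. Write (4) as $T\tau_tZ$.

The selected element, if any, contributes $(8/p)\psi_u(w)$ to $Z$. Every other active element contributes with probability $1/K$, and carries its own independent uniform sign. Thus all cross terms vanish, and
$$\mathbb EZ=\sum_{u\in S_t}\psi_u(w),\qquad\mathbb EZ^2\le\frac8p\sum_{u\in S_t}\psi_u(w)^2+\frac{64}{pK}\sum_{u\in U_t}\psi_u(w)^2.$$
Average over $t$ and apply Theorem 3.1. One copy has bias $\lesssim\alpha$ and second moment
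$$\lesssim1+\alpha^{2-d/2}+\alpha^{3-d}2^{-k}.$$
By the choice of $k$, the last term is at most $1+2\alpha^{3-d}2^{-b}$. Averaging the $\lfloor b/k\rfloor\ge cb/L$ independent copies completes the proof. ∎

### A.3 Proof of Theorem 4.1

The lower bounds use the constraints only through the inequality
$$\sum_y\sup_xQ_i(y\mid x)\le2^b.\tag{A.5}$$
It holds because the sum is at most $2^B$ and at most $e^\varepsilon$. Comparing $Q_i(\cdot\mid x)$ with the normalized supremum shows that a message carries at most $b$ bits of mutual information about its input.

**Lemma A.4.** *For all $m,n,b\ge1$, we have $R(m,n)\ge cn^{-1/2}\{m^{-1/2}+(mb)^{-2/d}\}$.*

*Proof.* For the first term, take the loss $\xi w_1$, where $\xi$ is a random sign with mean $\pm a$ and $a=c/\sqrt{mn}$. The two excess risks sum to $2a$ at every point. The two laws of the full sample are at total variation distance less than $1/3$. Hence $R(m,n)\ge a$.

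For the second term, we reduce from the problem of storing a table of random signs.

*The losses.* Let $r\le1/4$, and take a $2r$-separated set $V\subset\frac12W$ of size $M\ge(4r)^{-d}$. Fix a smooth function $\phi$, supported in the interior of $W$, with $\phi(x)=x_1$ on $\frac12W$. For $z\in\{\pm1\}^V$, put
$$\Gamma_z(w)=\frac{|w|^2}4+\kappa r^2\sum_{v\in V}z_v\,\phi\Big(\frac{w-v}r\Big).$$
For a small constant $\kappa\le1/8$, this function is 1-Lipschitz and $\frac14$-strongly convex on $W$.

Let $\lambda=c_1/\sqrt n$ with $c_1$ small. Under $P_{z,v}$ the loss is
$$\lambda\Gamma_z(w)+\frac{\xi\cdot w}{2\sqrt d},$$
where $\xi\in\{\pm1\}^d$ has independent coordinates and mean $-\lambda\sqrt d\,v$. The risk is $\lambda(\Gamma_z(w)-v\cdot w/2)$, with minimizer $v-2\kappa rz_ve_1$. By strong convexity, excess risk below $\lambda\kappa^2r^2/2$ implies
$$z_v=\operatorname{sign}(v_1-\hat w_1).$$
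Suppose that a protocol achieves such an error.

*A coupling of the inputs.* Let $p_v$ be the law of one machine's $n$ vectors $\xi$, and let $p_0$ be the uniform law. We claim that
$$\sum_x\max_v|p_v(x)-p_0(x)|\le\tfrac12.\tag{A.6}$$
Let $q_a$ be the law of $n$ independent signs of mean $a$. By Cauchy–Schwarz, $\sum_x|\partial_aq_a(x)|\le\sqrt{n/(1-a^2)}$. Integrating over $|a|\le\lambda\sqrt d/2$ gives $\sum_x\sup_a|q_a(x)-q_0(x)|\le Cc_1$. The left side of (A.6) is thus at most $(1+Cc_1)^d-1$, which proves the claim.

We now use correlated rejection sampling (Holenstein, 2007). For each machine, draw independent trials $(x,U)$, where $x$ has law proportional to $\max_vp_v$ and $U$ is uniform on $[0,1]$. Say that $v$ *accepts* a trial if $U\le p_v(x)/\max_{v'}p_{v'}(x)$. The first $x$ accepted by $v$ has law $p_v$.

By (A.6), a trial is accepted by all $v$ with probability at least $(1/2)/(3/2)=1/3$. Stop at the first such trial. The expected number of trials over all machines is at most $3m$.

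*Counting information.* Let $z$ be uniform, independent of the seed and the trials. For every trial, run the corresponding machine's encoder, with fresh private randomness, on the losses determined by $z$ and $x$.

Given the seed, the trials and $z$, these messages are independent. By (A.5), their joint information about $z$, conditional on the seed and the trials, is at most $3mb$ bits.

For any $v$, take from each machine the message of the first trial accepted by $v$. This reproduces the protocol under $P_{z,v}$, so it recovers $z_v$ with probability at least $2/3$. The coordinates of $z$ are independent, so Fano's inequality applied to each of them gives
$$M\{1-H_2(1/3)\}\le3mb,$$
where $H_2$ is the binary entropy. This is false for $r=c(mb)^{-1/d}$ with $c$ small. ∎

The next lemma is a form of the classical smoothing estimate for the Radon transform (Natterer, 1986). Let $q$ be a Legendre polynomial of fixed odd degree at least $d$, extended by zero outside $[-1,1]$. Then $|q|\le1$ and $\int_0^1q\ne0$, and the moments of $q$ of order below $d$ vanish. Let $d\theta$ be the uniform probability measure on the unit sphere.

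**Lemma A.5.** *For $\phi\in L^2(d\theta\,dy)$ and $h>0$, the function*
$$u(v)=\iint\phi(\theta,\theta\cdot v+ht)\,\theta_1q(t)\,dt\,d\theta$$
*satisfies $\|u\|_{L^2(\mathbb R^d)}^2\le Ch^{d-1}\|\phi\|_2^2$.*

*Proof.* The vanishing moments give $|\hat q(\omega)|\le C\min\{1,|\omega|^d\}\le C|\omega|^{(d-1)/2}$. Let $\hat\phi$ be the Fourier transform in the second variable. For $\zeta\in C_c^\infty(\mathbb R^d)$,
$$\Big|\int u\zeta\Big|\le\frac1{2\pi}\iint|\hat\phi(\theta,\omega)|\,|\hat q(-h\omega)|\,|\hat\zeta(-\omega\theta)|\,d\omega\,d\theta.$$
By Cauchy–Schwarz, this is at most
$$Ch^{(d-1)/2}\|\phi\|_2\Big(\iint|\hat\zeta(\omega\theta)|^2|\omega|^{d-1}d\omega\,d\theta\Big)^{1/2}.$$
The last factor equals $C\|\zeta\|_2$ by polar coordinates and Plancherel's theorem. Duality finishes the proof. ∎

**Lemma A.6.** *For all $m,b\ge1$, we have $R(m,1)\ge c(m2^b)^{-1/(d-1)}$.*

*Proof.* Let $h\le1/2$, $v\in\frac12W$ and $s\in\{\pm1\}$. Write $f_{\theta,y}(w)=|\theta\cdot w-y|-|y|$. Let $P_{v,s}$ be the equal mixture of the following three losses.

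1. The loss $f_{\theta,y}$, with $\theta$ uniform and $y$ independently uniform on $[-2,2]$. Call this law of $(\theta,y)$ $\mu$.
2. The linear loss $-v\cdot w/(2d)$.
3. The loss $f_{\theta,\theta\cdot v+ht}$, with $\theta$ uniform and $t$ of conditional density $(1+s\theta_1q(t))/2$ on $[-1,1]$.

The first component has risk $|w|^2/(4d)$, and the second cancels its gradient at $v$. The third has gradient $-\mathbb E[\theta\operatorname{sign}t]$ at $v$. Hence
$$\nabla F_{v,s}(v)=s\kappa e_1,\qquad\kappa=-\frac1{3d}\int_0^1q\ne0.$$
In the third component the conditional density of $y$ is at most $1/h$, so the gradient of its risk is $(2/h)$-Lipschitz. It follows that $\nabla F_{v,s}$ is $(1/h)$-Lipschitz.

A gradient step from $v$ with step size $h$ stays in $W$ and lowers $F_{v,s}$ by at least $\kappa^2h/2$. On the other hand, $v$ minimizes $F_{v,+}+F_{v,-}$. So the two excess risks sum to at least $\kappa^2h$ at every point. If a protocol has error below $\kappa^2h/2$, then for every $v$ the two laws of the seed and messages are at total variation distance at least $1/3$.

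Now draw $v$ uniformly from $\frac12W$. Fix the seed, a machine and one possible message. Let $\phi(\theta,y)$ be the probability of that message on input $f_{\theta,y}$, set to zero for $|y|>2$. Let $p_\pm$ be its probabilities under $P_{v,\pm}$.

The first component gives $p_++p_-\ge\frac23\mathbb E_\mu\phi$. Also $p_+-p_-=u(v)/3$, with $u$ as in Lemma A.5. Therefore
$$\mathbb E_v(\sqrt{p_+}-\sqrt{p_-})^2\le\mathbb E_v\frac{(p_+-p_-)^2}{p_++p_-}\le Ch^{d-1}\frac{\mathbb E_\mu\phi^2}{\mathbb E_\mu\phi}\le Ch^{d-1}\sup\phi.$$
If $\mathbb E_\mu\phi=0$, then $p_+=p_-$ and the final bound is trivial.

Sum over the messages using (A.5). The squared Hellinger distance is subadditive over independent machines and dominates the squared total variation distance. Averaging over $v$ and the seed, we obtain
$$1/9\le Cm2^bh^{d-1}.$$
This is false for $h=c(m2^b)^{-1/(d-1)}$ with $c$ small. ∎

**Proof of Theorem 4.1.** Lemmas A.4 and A.6 give the lower bound.

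The upper bound is trivial when $m$ is below a constant, so assume that $m$ is large and $\rho\le1/2$. Each machine runs an independent sketch with $\alpha=\rho$. By Proposition 3.2, at each $w$ the server obtains $m$ i.i.d. estimates of $F(w)$ with bias $\lesssim\rho$ and second moment
$$\lesssim1+\frac{\rho^{2-d/2}}b+\frac{\rho^{3-d}}{2^b}\le3m\rho^2.$$
A $\rho$-net of $W$ needs at most $(3\sqrt m)^d$ points. Split the machines into $C\log m$ groups and take the median of the group means. By Chebyshev's and Hoeffding's inequalities, with probability at least $5/6$ the error is $\lesssim\rho$ at every net point. The net point with the smallest estimate then has excess risk $\lesssim\rho$. ∎

### A.4 Proof of Theorem 4.2

Lemma A.4 gives the lower bound. For the upper bound, put
$$\rho=m^{-1/2}+(mb)^{-2/d},\qquad\eta=C_2\sqrt{L/n},\qquad\gamma=(3mn)^{-4},$$
where $C_2$ is a large constant. Then $\gamma\le\eta\rho$. We take $C_0$ large enough that $2^{b/2}\ge m^d$. If $\eta>1/10$, then $n\lesssim1$, and Theorem 4.1 applied to one sample per machine suffices. So assume that $\eta\le1/10$.

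**Step 1: removing the constraint.** Let $F_i$ be the empirical risk of machine $i$. On $\mathbb R^d$, define
$$G=F+2\operatorname{dist}(\cdot,W),\qquad G_i=F_i+2\operatorname{dist}(\cdot,W).$$
If $\Pi$ is the projection onto $W$, then $G(w)\ge F(\Pi w)+\operatorname{dist}(w,W)$, and likewise for $G_i$. It therefore suffices to minimize $G$ approximately and then project. Let $w^*$ minimize $G$, write $G^*=G(w^*)$, and set
$$K=\{G\le G^*+\eta\},\qquad K_i=\{G_i\le\min G_i+3\eta\}.$$
Both are convex bodies in $2W$, and $K_i$ contains a ball of radius $\eta$.

**Step 2: describing the region.** By John's theorem and rounding, machine $i$ can choose a point $o_i$ and an invertible matrix $M_i$, described by $O(L)$ bits, such that
$$o_i+M_iW\subset K_i\subset o_i+3dM_iW.$$
It sends this description as a header. With probability $\gamma$, it replaces the header by a uniform string of the same length. The likelihood ratio is then at most $2^{O(L)}$, so the header fits within budget $b/2$.

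Call machine $i$ *good* if its header is not replaced and $\sup_{2W}|G_i-G|\le\eta$. Hoeffding's inequality on a net shows that this has probability at least $1-2\gamma$. For a good machine,
$$K\subset K_i\subset\{G\le G^*+5\eta\}\subset w^*+5(K-w^*).\tag{A.7}$$
Let $\|\cdot\|$ be the norm with unit ball $K-K$, and let $|x|_i=|M_i^{-1}x|$. Then $|x|\le4\|x\|$. For a good machine, (A.7) gives
$$\tfrac13\|x\|\le|x|_i\le6d\|x\|.\tag{A.8}$$

**Step 3: Lipschitz envelopes.** The function $G_i$ may be steep in the norm $|\cdot|_i$, so we replace it by an envelope. Define
$$H_i(w)=\min_x\{G_i(x)+15\eta|w-x|_i\},\qquad H(w)=\min_x\{G(x)+\eta\|w-x\|\},$$
and let $\bar H=\mathbb EH_i$. We claim that, for every fixed $w$ with $|w|\le C$,
$$H(w)-C\gamma\le\bar H(w)\le G(w).\tag{A.9}$$
The upper bound follows from $H_i\le G_i$.

For the lower bound, let $x$ attain the minimum defining $H(w)$. It is bounded by a constant, because $G(x)\le G(w)$. The optimality condition gives $p\in\partial G(x)$ with
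$$p\cdot y\le\eta\|y\|\ \text{ for all }y,\qquad H(w)=G(x)+p\cdot(w-x).$$
Every subgradient of an expectation of uniformly Lipschitz convex functions is the expectation of a measurable selection of their subgradients (Shapiro et al., 2009, Chapter 7). Averaging such a selection over the sample of machine $i$ gives $p_i\in\partial G_i(x)$ with $\mathbb Ep_i=p$. By Hoeffding's inequality, $|p_i-p|\le\eta$ with probability at least $1-\gamma$.

If this holds and the machine is good, then $p_i\cdot y\le5\eta\|y\|\le15\eta|y|_i$ for all $y$. The subgradient inequality then gives
$$H_i(w)\ge G_i(x)+p_i\cdot(w-x).$$
The right side has expectation $H(w)$, and both sides are always bounded by a constant. This proves (A.9).

**Step 4: sketching the envelopes.** Let $a=111d^2$. Machine $i$ sketches the function
$$y\mapsto\frac{H_i(o_i+aM_iy)-H_i(o_i)}{15a\eta},$$
which belongs to $\mathcal F$. It uses accuracy $\min\{\rho,1/2\}$, budget $b/2$, and randomness independent of its header.

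Condition on the data and header of machine 1, and assume that it is good. If $m$ is below a constant, the server outputs $\Pi o_1$, whose error is at most $5\eta\lesssim\eta\rho$. We may therefore assume that $m$ is large and $\rho\le1/2$.

The ellipsoid $E=o_1+3dM_1W$ contains $w^*$ and is bounded by a constant. For $w\in E$ and every good machine $i$, (A.8) gives
$$|w-o_i|_i\le6d\,\|w-w^*\|+3d\le6d\cdot18d+3d\le a.$$
So the server can evaluate the sketch of machine $i$ at the points corresponding to $w$ and $o_1$, subtract, and multiply by $15a\eta$. It uses the value zero if the received header is invalid or places either point outside $W$.

For $i\ge2$, these are i.i.d. estimates of $\bar H(w)-\bar H(o_1)$. By Proposition 3.2, their second moment is $\lesssim\eta^2m\rho^2$. Their bias is $\lesssim\eta\rho+\gamma\lesssim\eta\rho$, where the term $\gamma$ accounts for machines that are not good.

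Take a $\rho$-net of $E$ in the norm $|\cdot|_1$, with at most $(C/\rho)^d$ points. Let $\tilde w$ minimize the median-of-means estimate over this net. For good machines, $H_i$ is $C\eta$-Lipschitz in $|\cdot|_1$ by (A.8). Hence some net point has $\bar H\le\bar H(w^*)+C\eta\rho+C\gamma$. As in the proof of Theorem 4.1, and by (A.9), with probability at least $5/6$,
$$H(\tilde w)\le G^*+\eta\Delta$$
for a known number $\Delta\lesssim\rho$.

**Step 5: returning to the risk.** By the definition of $H$, there is a point $x$ with $G(x)\le G^*+\eta\Delta$ and $\|\tilde w-x\|\le\Delta$. Put $t=\min\{1,6d\Delta\}$ and
$$w'=(1-t)\tilde w+to_1.$$
We can write $w'=(1-t)x+tx'$, where
$$x'=o_1+\frac{1-t}{t}(\tilde w-x).$$
By (A.8), $x'\in o_1+M_1W\subset K_1$. Convexity and (A.7) give
$$G(w')\le G^*+\eta\Delta+5t\eta\le G^*+(1+30d)\eta\Delta.$$
The server outputs $\Pi w'$. Its excess risk is $\lesssim\rho/\sqrt n$ with probability at least $5/6-2\gamma>2/3$. ∎
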